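# ON THE ACCURACY OF RANDOM SEARCH WITH A MEMORY OF M POINTS

Claude

*Autonomous unpublished manuscript*

We determine how the accuracy of a simple noisy random search depends on the size of its memory. The search takes one observation per iteration, at a new random point with probability α and otherwise at the stored point with the lowest average. It keeps the M points with the lowest averages. We assume that the noise is additive and gaussian, that a random point is z-optimal with probability of order z^b for some b>1, and that α is below an explicit threshold. For large M and n, a fixed positive fraction of the first n observations then goes to heavily sampled points. The error at a typical such observation is of exact order max(1/M, n^{−1/(b+1)}). For a nondegenerate minimum in any dimension d≥3, the procedure thus needs a memory of order 1/ε to reach accuracy ε.

## I. Introduction

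Devroye [1] proposed that a random search should store its trial points and merge repeated observations of the same point. One of his suggestions was to retain only the M points with the lowest estimates. His convergence theorem, however, uses growing sample sizes in noisy environments and holds for every size of memory, so it does not say what the memory is worth. We take one observation per iteration, which leaves all the averaging to the memory, and ask: *what accuracy do M memory cells give?*

One might expect the answer to deteriorate with the dimension, since the best of M random points has an error of order M^{−2/d} at a nondegenerate minimum. Under the assumptions of section II the answer is 1/M for every d≥3.

Informally, the obstacle is the following. A lucky point can keep its average δ below the true minimum for about δ^{−2} observations. Meanwhile new points land in the gap at a rate of order δ. They look too bad to be observed again and too good to be dropped. About 1/δ of them accumulate, so that for δ≈1/M they push every correctly estimated point out of the memory. The main work is to prove that nothing destroys a good point faster than this.

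The closest earlier results are of two kinds. Noisy random search with growing sample sizes is treated in [2], with a single pooled estimate in [3], and with convergence rates in [4]. Resampling the best average is the greedy rule of bandit theory. Bayati et al. [5] and Jedor et al. [6] give upper bounds on its regret for a pool that is drawn in advance and stored in full. To our knowledge, no rate was known for the greedy rule when points keep arriving and the worst are forgotten. Our upper and lower bounds match, without logarithmic factors, for all large M and n.

We borrow from [5] the use of first passage times of random walks; see also [7]. Looking only at the particles below a level is a standard device for rank-based processes [8]. The mass ρ below is analogous to the condensate in Kingman's model of selection and mutation [9].

## II. Problem Formulation

Let Q be a Borel function on a closed set B⊂ℝ^d, and let W have distribution G on B. Assume that q = ess inf Q(W) is finite. Call Δ = Q(W)−q the *error* of W, and put H(z)=P(Δ≤z). We assume that, for some b>1 and c₁,c₂>0,

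$$c_1z^b\le H(z)\le c_2z^b,\qquad 0<z\le1. \tag{1}$$

For example, let B be compact, let G have a density bounded away from 0 and ∞, and let Q be C² with a unique minimum that is interior and nondegenerate. Then b=d/2, so (1) holds for d≥3.

An observation at w is Q(w) plus an independent N(0,σ²) variable, σ>0. Draw W and observe it until its average first exceeds q. Let m be the expected number of observations this takes. We assume that the exploration probability α>0 satisfies

$$\rho:=1-\alpha m>0. \tag{2}$$

Lemma 1(a) gives m ≤ 1+σE(1/Δ), which is finite by (1). For Q(w)=|w|² and G uniform on the unit ball, every α<1/(1+3σ) satisfies (2) in all dimensions d≥3.

## III. Optimization Procedure

The memory has a capacity M∈{1,2,…,∞}. Each stored point carries the number of its observations, called its *experience*, and their average, called its *level*. Let Z₀=1, and let Z₁,Z₂,… be independent with P(Z_t=1)=α=1−P(Z_t=0). Iteration t=0,1,… is as follows.

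(i) If Z_t=1, draw a point from G, observe it once and store it as a new item. If the memory now holds M+1 points, drop the one with the highest level.

(ii) If Z_t=0, observe the stored point with the lowest level, and update its level and experience.

Ties have probability zero. The merging and the forgetting rule come from [1]. There it is suggested to resample uniformly among the retained points, whereas we resample the lowest one.

Choose an iteration uniformly from 1,…,n, independently of the search. Let Δ\* be the error of the point observed in that iteration, and N\* its experience beforehand. Put

$$R=\min\{M,\lfloor n^{1/(b+1)}\rfloor\}.$$

## IV. Theorem on the Rate of Convergence

**Theorem 1.** Assume gaussian noise, (1) and (2). There are constants C and R₀, depending only on α, σ and H, for which the following statements hold. Limits are taken along any sequence of pairs (M,n) with R→∞.

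$$\lim P(N^*\ge R)=\rho, \tag{3}$$

$$\limsup P(N^*\ge R,\ \Delta^*>K/R)\le C/K\quad\text{for every }K>0, \tag{4}$$

$$P(\Delta^*\le\eta/R)\le C\eta^b\quad\text{for every }\eta>0\text{ and }R\ge R_0. \tag{5}$$

*Proof:* See the Appendix.

Thus, given N\*≥R, the variable RΔ\* is bounded away from 0 and ∞ in probability. The designer can see whether N\*≥R by reading the stored experience. For n≥M^{b+1} we have R=M, and further observations no longer improve the order of the error.

**Theorem 2.** Under the same assumptions, let a search of length n use the capacity M_n, where M_n→∞, and let ε_n>0. There is a finite K with liminf P(Δ\*≤Kε_n)>0 if and only if

$$\liminf M_n\varepsilon_n>0\quad\text{and}\quad\liminf n\,\varepsilon_n^{b+1}>0 .$$

*Proof:* The two conditions together say that liminf Rε_n>0. If this holds, apply (3) and (4) with K large. If it fails, apply (5) with η=KRε_n along a subsequence on which Rε_n→0. ∎

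*Remark:* In the smooth example of section II, an unlimited memory gives the rate n^{−2/(d+2)}. A memory of order n^{2/(d+2)} is necessary and sufficient to retain it.

## V. Conclusion

For the procedure of section III, under (1), (2) and gaussian noise, accuracy ε costs of the order of ε^{−(b+1)} observations and ε^{−1} memory cells. The dimension affects the first exponent and the constants, but not the second exponent.

These are the costs of this particular rule for resampling and forgetting. Other algorithms use fewer observations [10], and specially designed sequential tests can work with a bounded number of stored points [11]. We have not treated b≤1, αm≥1 or nongaussian noise. We also leave open whether RΔ\*, given N\*≥R, has a limit law.

## VI. Appendix

We take q=0 and σ=1. The letters C and c denote positive constants that depend only on α and H and may change from line to line.

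Attach to each index i≥0, independently, an error Δ_i and a standard gaussian random walk S_{i,k}. If Z_i=1, *point i* is born at time i, and its level after k observations is A_{i,k}=Δ_i+S_{i,k}/k. We omit i for a generic point. Put

$$\tau_i(y)=\min\{k\ge1:A_{i,k}>y\},$$

so that m=Eτ(0). Call A_k a *record* of index k if A_k≥A_j for all j≤k. "Time t" means just after iteration t. An observation of a stored point is *made at* the level and experience that the point has beforehand. We let the search continue beyond time n.

We use three standard bounds. For a>0,

$$P(\max_{j\le k}S_j>a)\le e^{-a^2/2k},\qquad P(S_j>ja\text{ for some }j\ge k)\le e^{-ka^2/2}. \tag{6}$$

For a binomial variable V, Chernoff's bound gives P(V≥r)≤2^{−r} when r≥6EV.

**Lemma 1.** For s≥0 let θ(s,v)=min{k≥1: S_k+kv>s}.

(a) If v>0, then Eθ(s,v) ≤ 1+(1+s)/v.

(b) If 0<u≤1, then P(θ(s,−u)=∞) ≥ cu, and P(θ(s,−u)>k) ≤ C(1+s)(u+k^{−1/2}) for k≥1.

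(c) If v≥0 and k≥1, then

$$ck^{-1/2}e^{-Cv\sqrt k-v^2k/2}\le P(\theta(0,v)>k)\le Ck^{-1/2}e^{-v^2k/2}.$$

*Proof:* (a) Given the preceding position, the overshoot is an N(μ,1) variable conditioned to be positive, with μ≤v. Its mean is at most v+1. Apply Wald's identity.

(b) Let X be the position of the walk with drift +u when it first exceeds s. Reversing the drift multiplies the probability of the stopped path by e^{−2uX}≤1. Hence

$$P(\theta(s,-u)=\infty)=E(1-e^{-2uX})\le2u(s+2),$$

and, by (a) and Markov's inequality, P(k<θ(s,−u)<∞)≤(s+2)/(uk). By monotonicity we may replace u by max(u,k^{−1/2}), which gives the upper bound. For the lower bound it suffices to take s=0, where X≥max(S₁,0).

(c) Put θ=θ(0,0). The probability equals E[exp(vS_k−v²k/2); θ>k]. Sparre Andersen's formula [12, Ch. XII] gives $P(\theta>k)=\binom{2k}{k}4^{-k}$, which is of order k^{−1/2}. Since S_k≤0 on {θ>k}, the upper bound follows. Also E[S_k²; θ>k] ≤ E min(θ,k) ≤ C√k, so E(|S_k| given θ>k) ≤ C√k. Jensen's inequality gives the lower bound. ∎

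**Lemma 2.** Let 0<y≤1.

(a) P(τ(y)>k) ≤ C(y+k^{−1/2})^{b+1} for k≥1.

(b) If y→0 and L=O(y^{−2}), then limsup E min(τ(y),L) ≤ m.

(c) For an interval I⊂(−∞,y], the probability of a record in I of index at most L is at most (C+H(2y)√L)|I|.

*Proof:* (a) Let u=max(y,k^{−1/2}). Use Lemma 1(b) when Δ≤2u and Lemma 1(c) otherwise. The result is at most CuH(2u)+Ck^{−1/2}E e^{−kΔ²/8} ≤ Cu^{b+1}.

(b) We have τ(y)↓τ(0) as y↓0. For k≤L, part (a) bounds P(τ(y)>k) by a fixed multiple of k^{−(b+1)/2}, which is summable. Apply dominated convergence.

(c) With probability one, exactly one cyclic shift of the first k observations makes A_k a record (Spitzer's lemma [13]). So, given Δ, the probability that A_k is a record in I is P(A_k∈I | Δ)/k. With φ the normal density, the expected number of records has density

$$\sum_{k\le L}k^{-1/2}\varphi\big((a-\Delta)\sqrt k\big)\le\min\{\sqrt L,\ 1/|a-\Delta|\}$$

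at a. If a≤y and Δ>2y, this is at most 2/Δ, which is integrable. ∎

The next lemma limits the number of points that can accumulate while the lowest level stays below a given value.

**Lemma 3.** There is a constant C₁ with the following property. For all sufficiently small y>0 and all T there is an event E(y,T), determined by the variables with indices 1,…,T, of probability at least 1−C₁Ty^{b+1}. On this event, whatever the memory holds at time 0:

(a) Every point i born in [1,T] has τ_i(y)≤y^{−2}.

(b) Let u≤y and t≤T. Suppose that s is the last time in [0,t] at which all stored levels are at least u. Suppose also that iterations s+1,…,t observe only points born in [1,T], and none beyond its τ_i(y)-th observation. Then at most C₁/y points born in (s,t] are stored at time t with a level at most y.

*Proof:* Put L=y^{−2} and L_r=8^{−r}L for 0≤r≤r\*, where r\* is the largest r with 4^r y≤1. Then y^{−1/2} ≤ L_{r\*} ≤ 8y^{−1/2}. The event consists of three requirements.

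*First requirement.* Every point born in [1,T] satisfies

$$\tau(y)\le L,\qquad S_k\ge-5L^{1/6}k^{1/3}\ \text{ for }k<\tau(y). \tag{7}$$

Suppose that only the second part fails. Then either S₁<−L^{1/6}, or for some power of two h<τ(y) we have min_{h<j≤2h}(S_j−S_h)<−L^{1/6}h^{1/3}. These increments are independent of {τ(y)>h}. By Lemma 2(a) and (6), a point violates (7) with probability at most

$$Cy^{b+1}+e^{-L^{1/3}/2}+C\sum_{h=2^j\le L}h^{-(b+1)/2}e^{-(L/h)^{1/3}/2}\le Cy^{b+1}.$$

Under (7), if k<τ(y) and A_k<−5·4^r y, then k<L_r.

*Second requirement.* For every r≤r\* and every interval I⊂[1,T],

$$\sum_{i\in I}Z_i\min(\tau_i(y),L_r+1)\le(1-\rho/2)|I|+C'(L_r+1). \tag{8}$$

We use a truncated exponential moment, in the manner of Fuk and Nagaev [14]. Let X be one summand, Λ=L_r+1 and κ=min(1,b−1)/2. For small y, Lemma 2 gives EX≤1−3ρ/4 and EX²≤CΛ^{1−κ}. With λ=κ(log Λ)/(2Λ), and since Λ≥y^{−1/2},

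$$Ee^{\lambda X}\le1+\lambda EX+\lambda^2e^{\lambda\Lambda}EX^2\le1+\lambda\big(EX+C\Lambda^{-\kappa/2}\log\Lambda\big)\le e^{\lambda(1-\rho/2)}.$$

By the maximal inequality for supermartingales, (8) fails for a given r and a given left endpoint with probability at most Λ^{−κC′/2}. Choose C′ so that this is at most y^{b+2}. There are O(log(1/y)) values of r, so the total failure probability is at most CTy^{b+1}.

Now take the situation of (b). Put v₀=u and v_r=min(u,−5·4^r y) for r≥1. Let s_r be the last time in [s,t] at which all stored levels are at least v_r. Then s=s₀≤s₁≤⋯.

Each of the iterations s_r+2,…,t is a birth or is made at a level below v_r. Among the points born by time s_r, only one that is observed in iteration s_r+1 can get below v_r. By (7), each point is observed at most L_r times below v_r. Therefore

$$t-s_r\le1+L_r+\sum_{s_r<i\le t}Z_i\min(\tau_i(y),L_r+1),$$

and (8) gives t−s_r≤C″L_r for a constant C″.

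*Third requirement.* For every r<r\* and every interval in [1,T] of length at most C″L_r, at most C‴2^{−r}/y points born in that interval have a record of index at most L in [−5·4^{r+1}y, y].

By Lemma 2(c), the mean of this count is at most C·L_r·4^r y = C2^{−r}/y. Also 2^{−r}/y≥y^{−1/2}. For C‴ large, Chernoff's bound makes the total failure probability at most CTy^{b+1}.

Finally, consider a point that is counted in (b) and born in (s_r,s_{r+1}]. This interval is nonempty, so v_{r+1}=−5·4^{r+1}y. The point had a level at least v_{r+1} at time s_{r+1}, and it has not yet exceeded y. Its highest average so far is therefore a record of the kind counted in the third requirement. At most C″L_{r\*}≤8C″y^{−1/2} points are born in (s_{r\*},t]. Summing over r proves (b). ∎

From now on we use the notation

$$K\ge K_0:=\max(4,2C_1),\quad x=K/R,\quad\gamma=(b-1)/3,\quad k_0=\lceil R^{2+\gamma}\rceil .$$

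We assume that R is large, depending on K. The constants C and c do not depend on K.

A point makes an *entry* in an iteration if all stored levels exceed x beforehand and its own level is at most x afterwards. The iteration may be its birth. Every passage of a stored point from above x to a level at most x is an entry, because only the lowest point is observed.

If the point has experience k after the entry, the *depth* of the entry is k(x−A_k). The entry is *regular* if k≤k₀ and the depth is at most 1. The subsequent observations of the point, up to the one that takes its level above x, form an *excursion*. Any birth at a level at most x also starts an excursion, with depth defined in the same way.

**Lemma 4.** Suppose that a point p with error at most 1/R makes a regular entry. Given this error and the past, the expected number of observations in the ensuing excursion during the next R^{b+1} iterations is at least cKR^b.

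*Proof:* Reset the clock so that the entry occurs at time 0. Call the points born later *new*. Put

$$T_0=\lceil R^{2+2\gamma}\rceil,\qquad T=\lfloor\varepsilon R^{b+1}\rfloor,\qquad y_0=K_0/R,$$

where the constant ε∈(0,1) satisfies C₁εK₀^{b+1}≤ρ/8. Let a_j be the average of p after j further observations.

*Step 1: the path of p.* With probability at least cx,

$$a_j\le x\ \ (j\ge0),\qquad a_j\le2/R\ \ (j\ge\rho T_0/4),\qquad|a_j-a_{j-1}|\le\sqrt R/j\ \ (1\le j\le T). \tag{9}$$

The first property has probability at least cx by Lemma 1(b). If S_j is the sum of the further noise terms, then a_j ≤ k₀x/j+1/R+max(S_j,0)/j. So the second property fails with probability o(1/R), by (6). Since |a₀|≤2, the third holds if the next T observations of p are at most √R/2 in absolute value. This too fails with probability o(1/R).

Fix a path satisfying (9). The new points are independent of it.

*Step 2: the new points.* Put X_i=Z_i min(τ_i(x),R²). By Lemma 2(b), EX_i≤1−3ρ/4. Doob's inequality for the reversed martingale of sample means shows that

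$$X_1+\dots+X_t\le(1-\rho/4)t\quad\text{for all }t \tag{10}$$

with probability at least 1−(1−3ρ/4)/(1−ρ/4) ≥ ρ/2.

For 1≤j≤T, let V_j count the points born in [1,4j/ρ] that have a record of index at most R² between a_{j−1} and a_j. Since RH(2x)→0, Lemma 2(c) and (9) give EV_j≤C√R. By Chernoff's bound, max V_j≤R/4 with probability 1−o(1).

The event E(x,T₀) has probability 1−o(1), and E(y₀,T) has probability at least 1−ρ/8. All four events therefore hold together with probability at least ρ/4. Assume that they do.

*Step 3: p is observed often.* Suppose that p is still stored at a time t∈[1,T]. *Stage j* consists of the times at which p has had exactly j further observations. The other points stored at time 0 lie above x and have not been observed since.

A new point i receives at most τ_i(x) observations, and τ_i(x)≤R² if i≤T₀. So, up to time T₀, it receives at most X_i observations. By (10), if t≥T₀, the stage at time T₀ is at least ρT₀/4. From then on p lies below y₀, and a point i>T₀ receives at most τ_i(y₀)≤X_i observations. Hence (10) shows in every case that the stage j at time t satisfies

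$$j\ge\rho t/4. \tag{11}$$

*Step 4: p is not dropped.* At the start of each stage, every stored new point is at a record. This follows by induction on j. During stage j, a point that starts at a record or is newly born is observed only until its level first exceeds a_j. That level is a record, and the stage cannot end while a stored point is below p. The same argument shows that a point below p in stage j has had all its averages below a_j.

Let t be in stage j; by (11), j≥1. Put u=min(a_{j−1},a_j), and let s be the last time up to t at which all stored levels are at least u. The first time of stage j has this property, so s lies in stage j.

Take y=x if t≤T₀ and y=y₀ otherwise. Then a_j≤y, and Lemma 3(b) applies. At most C₁/y≤R/2 points born after time s are below p at time t.

A point born by time s that is below p at time t has its highest average so far in [u,a_j], at an index at most R². By (11) it is counted in V_j. So at most 3R/4<M−1 points are below p, and p cannot be dropped in iteration t+1.

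By (10), iteration 1 is not a birth, so p is stored at time 1. By induction it is stored until time T, and by (11) it receives at least ρT/4 observations. This happens with probability at least cxρ/4, which proves the lemma. ∎

Write E_{i,z} for expectation given Δ_i=z. For a count U_i associated with point i, and equal to zero if Z_i=0, call

$$n^{-1}\sum_{i=0}^nE_{i,z}U_i$$

its *rate at z*. The integral of the rate with respect to H is n^{−1}EΣU_i. All counts below are taken up to time n. Fix η₀∈(0,1) with c₂η₀^b≤c₁/2.

Lemma 4 shows that good points cannot enter often, because their entries use up too much time. A likelihood ratio extends this to other points.

**Lemma 5.** (a) The expected fraction of the iterations 1,…,n before which all stored levels exceed x is at most C/K.

(b) Count the entries that end at an experience at most k₀, each with weight 1+depth. The rate at z is at most C/K if z≥2x or z≤η₀/R.

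*Proof:* Let ν(z) be the rate of regular entries. Different excursions contain different observations, and n+R^{b+1}≤2n. Lemma 4 therefore gives

$$\int_{[0,1/R]}\nu\,dH\le\frac{C}{KR^b}. \tag{12}$$

In each iteration counted in (a), a point with error at most 1/R is born and makes a regular entry with probability at least cR^{−b}. So (12) proves (a).

Consider the event that point i makes a regular entry with its k-th observation by time n. It depends on point i only through its first k observations. If the depth is s, the likelihood ratio of the error z to the error z′ is

$$\exp\Big(\tfrac k2\big[(z'-x)^2-(z-x)^2\big]+(z'-z)s\Big).$$

Hence ν(z)≤e·ν(z′) whenever z′≤1 and |z−x|≥|z′−x|. For the values of z in (b), this holds for all z′∈(η₀/R,1/R]. That interval has H-measure at least c₁R^{−b}/2, so (12) gives ν(z)≤C/K.

Finally, condition on the past and on the occurrence of an entry. Its depth is an N(μ,1) variable conditioned to be nonnegative, with μ≤x≤1. It is at most 1 with probability at least c, and its mean is at most C. The weighted rate is therefore at most Cν(z). ∎

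**Lemma 6.** Condition on the entire sequence of averages of point i, and suppose that A_{i,k}>−1/R for all k≥k′. Given also the past at its k′-th observation, the expected number of its further observations up to time n is at most CR^{b+1}.

*Proof:* If R<M, then n≤(2R)^{b+1} and there is nothing to prove. Let R=M.

Call a newborn point a *filler* if its first observation lies in (−2/R,−1/R]. Each iteration produces a filler with probability at least c/R. Choose w=⌈CR²⌉ so that w−1 iterations produce at least R fillers with probability at least 1/2.

Call a newborn point *lucky* if its first w averages are at most −2/R. By (1) and Lemma 1(c) with v=3/R, each iteration produces a lucky point with probability at least cR^{−b−1}.

Suppose that a lucky point is followed by R fillers within w−1 iterations. During this period, neither i nor a filler is observed while the lucky point is stored. Neither the lucky point nor a filler is dropped while i is stored, because i has a higher level. The memory cannot hold all R+2 points, so i is dropped.

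Wait for a lucky point, examine the next w−1 iterations, and repeat if there are too few fillers. The expected time to success is at most 2(CR^{b+1}+w) ≤ CR^{b+1}. ∎

**Proof of Theorem 1.**

*Proof of (4).* Consider the points with error greater than 2x. Apart from the first τ_i(x) observations of each point, their observations are of three kinds.

1. Observations made at a level above x. By Lemma 5(a), their expected fraction is at most C/K.
2. Observations made at a level at most x and an experience above k₀. Their expected fraction is at most 2Σ_{k>k₀}e^{−kx²/2}=o(1).
3. The remaining observations. Each belongs to the excursion of an entry counted in Lemma 5(b).

By Lemma 1(a), an excursion of depth s at an error z>2x has mean length at most (1+s)(1+2/z). The third kind therefore contributes at most (C/K)E(1+2/Δ). Together the three kinds contribute at most C/K+o(1).

If Δ>2x, then τ(x)≤τ(Δ/2), and τ(Δ/2) is integrable by Lemma 1(a). Among the first τ_i(x) observations, those made at an experience at least R thus contribute o(1). We obtain

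$$\limsup P(N^*\ge R,\ \Delta^*>2K/R)\le C/K\qquad(K\ge K_0).$$

Enlarging C gives (4) for all K>0.

*Proof of (5).* Take K=K₀. We show that the rate of all observations is at most CR^b at every z∈(0,η₀/R]. Integration with respect to H then gives (5) for η≤η₀. Larger η are covered by enlarging C.

Births have rate at most 2. Let g(z) be the rate of observations made at levels above x. Whether point i receives its (k+1)-th observation by time n depends on that point only through its first k observations. If A_k>x and z≤z′≤x, their likelihood ratio is

$$\exp\big((z-z')k\,[A_k-(z+z')/2]\big)\le1 .$$

So g is nondecreasing on (0,x]. Since ∫g dH≤1, comparison with (η₀/R,1/R] gives g(z)≤2R^b/c₁.

All other observations belong to excursions. Let D be the last k with |S_k|>k/R, or 0 if there is none. By (6), P(D≥k)≤2e^{−k/(2R²)}. By Lemma 6 with k′=D+1, the points with D≥k₀ contribute at most

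$$2E\big[D+1+CR^{b+1};\ D\ge k_0\big]=o(1).$$

A point with D<k₀ has its averages in (−1/R,2/R] from index k₀ on. Each of its excursions therefore starts at its birth or at an entry counted in Lemma 5(b). If it were never interrupted, an excursion of depth s would have a length ℓ distributed as θ(s,z−x). Apply Lemma 6 after the first k₀ observations of the excursion, and then Lemma 1(b). The expected contribution of the excursion on {D<k₀} is at most

$$E\min(\ell,k_0)+CR^{b+1}P(\ell>k_0)\le C(1+s)\big(k_0x+\sqrt{k_0}+R^b\big)\le C(1+s)R^b.$$

The depth at birth has bounded mean, and Lemma 5(b) bounds the weighted rate of the entries. This proves (5).

*Proof of (3).* The event N\*<R refers to the first R observations of a point. Points with error at most 2x contribute at most 2RH(2x)=o(1) to its probability. By the proof of (4), the other points contribute at most

$$\alpha E[\tau(x);\Delta>2x]+C/K+o(1).$$

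Dominated convergence, followed by K→∞, gives limsup P(N\*<R)≤αm.

For the lower bound fix δ>0. The times at which all stored levels exceed −δ cut the iterations 1,…,n into periods. In a period (s,t], at most one point born by time s is at a level at most −δ. If J is the number of observations that it receives at such levels in the period, then

$$t-s\le1+J+\sum_{s<i\le t}Z_i\tau_i(-\delta).$$

For a period of length at least R, with R≥4/ρ, there are thus two possibilities.

The first is that the sum exceeds (1−ρ/2)(t−s). Its terms have mean at most 1−ρ. By the strong law, the probability that a given index lies in such an interval of length at least R tends to zero, uniformly in the index.

The second is that J≥ρ(t−s)/4. Put J_i=#{k: A_{i,k}≤−δ}, which has mean at most Σ_k e^{−kδ²/2}<∞. Periods of this type have total length at most

$$\frac4\rho\sum_{i\le n}J_i\,\mathbf 1\{J_i\ge\rho R/4\},$$

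whose expectation is o(n).

Hence, in expectation, all but o(n) births occur in periods that are shorter than R and are not the last period. In such a period at most R≤M points have levels at most −δ, so no point is dropped at such a level. Each point born in it therefore receives at least τ_i(−δ) observations. It follows that, for every fixed h,

$$\liminf P(N^*<R)\ge\alpha E\min(\tau(-\delta),h).$$

Let h↑∞ and δ↓0. Since τ(−δ)↑τ(0) almost surely, the right side tends to αm=1−ρ. This proves (3). ∎
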